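# How much can state sampling gain in approximate dynamic programming with local approximators?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximate dynamic programming; Low-discrepancy sampling; Local approximation; Nadaraya–Watson models; Closed-loop regret

## Abstract

Approximate dynamic programming with local approximators needs a sample of $L$ states at each stage, and low-discrepancy sequences have been proposed as a better choice than random points. We bound what any choice of sample can gain, measuring performance by the excess expected cost (regret) of the closed-loop policy. We consider finite-horizon problems on the torus of fixed dimension $n\ge2$, with smooth costs, smooth transition densities, nondegenerate optimal decisions and exactly computed expectations.

First, on an arbitrary sample, Gaussian Nadaraya–Watson models have regret of fourth order in the dispersion for all small enough bandwidths, including zero. Second, we find the exact limit of $L^{4/n}$ times the expected regret of the nearest neighbor model on i.i.d. uniform points. We prove a lower bound, with the same problem-dependent constant, for every sample and every local model with nonnegative, value-independent weights, placed at random independently at each stage. Unless that constant vanishes, no such scheme saves asymptotically more than a factor $\Gamma(2+2/n)^{n/2}\le2$ in the number of points. Third, a signed combination of $\lceil(n+3)/4\rceil$ nearest neighbors on i.i.d. uniform points has expected regret $O(L^{-1-3/n})$. No sample and no uniformly bounded linear model improves this order in the worst case.

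## 1. Introduction

Let a discrete-time system obey the state equation
$$x_{t+1}=f_t(x_t,u_t,\theta_t),\qquad t=0,\dots,T-1,$$
where the state $x_t$ has $n$ components, the decision $u_t$ belongs to a set $U\subset\mathbb R^m$, and the disturbances $\theta_t$ are independent. One looks for policies $u_t=\mu_t(x_t)$ that minimize the expected value of
$$\sum_{t=0}^{T-1}h_t(x_t,u_t)+h_T(x_T).$$

Approximate dynamic programming (ADP) solves the Bellman equation at $L$ sample states and extends the result to all states by a model [1]. Models that average nearby values, such as the Nadaraya–Watson (NW) ones, need no training and do not amplify errors [2,3]. Their user has to choose (i) the sample and (ii) the weights, in particular the kernel bandwidth.

Cervellera, Gaggero and Macciò [4] proposed low-discrepancy sequences for (i), and a rule based on their regularity for (ii). They proved convergence for suitable bandwidths, without a rate, and observed lower on line costs than with random points. Rust [5] had earlier compared random and quasi-random grids numerically. Behind both studies lies the question addressed here: how much better can the resulting policy be made by a good choice of the sample and of the local model?

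For nearest neighbor and aggregation models, the standard error bounds assume Lipschitz data and are of first order in the dispersion of the sample [6–8]. Second-order integration errors are known for special samples, such as stationary quantizers [9], and for the bias of nearest neighbor matching on random points [10]. It is also known that regret can decay faster than the value error [11,12]. Rust [13] obtained value errors of order $L^{-1/2}$ by using the transition density itself as the kernel; see [14] for the dependence of his assumptions on the dimension. To our knowledge, no earlier result compares the closed-loop cost of random sampling with the best achievable over all samples and local weights.

We work on the torus of dimension $n\ge2$, with smooth costs and transition densities, nondegenerate optimal decisions and exact expectations. In this setting the contributions are the following.

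- On every sample, Gaussian NW models with a small enough bandwidth give Bellman errors of second order and regret of fourth order in the dispersion (Theorem 1). The value functions may have kinks, and the model may be piecewise constant.
- We compute the asymptotic regret of nearest neighbors on i.i.d. points (Theorem 2). We bound from below, problem by problem, the regret of every randomly placed local averaging scheme with value-independent weights (Theorem 3). When the common constant is positive, the possible saving in sample size is at most a factor 2 for $n=2$, and less than 1.6 for the dimension $n=15$ used in [4].
- If weights of both signs are allowed, i.i.d. points give expected regret $O(L^{-1-3/n})$. This order is optimal in the worst case among uniformly bounded linear models on arbitrary samples (Theorem 4).

Several ingredients come from other fields. The Gaussian mean shift is known to be a gradient [15]. The two quantization constants that we compare are Zador's [16], and the view of a randomly shifted quantizer as additive noise is classical [17]. Expansions of a risk along a decision boundary are used in classification [18]. Our signed weights solve the moment equations of [19]. Nearest neighbor quadrature of Lipschitz functions, with error $L^{-1/2-1/n}$, is studied in [20].

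Section 2 reviews ADP and relates its regret to the approximation errors. Section 3 describes the models and the samples. Section 4 contains the main results, Section 5 evaluates the constants, and Section 6 concludes.

## 2. Review of the approximate dynamic programming scheme and of its regret

The state space is $X=\mathbb R^n/\mathbb Z^n$, with $n\ge2$. Functions on $X$ are identified with periodic functions on $\mathbb R^n$. We write $\langle\varphi,v\rangle=\int_X\varphi v$, also when $v$ is a measure. The constants $c,C>0$ may depend on the problem, including $n$ and $T$, but not on $L$.

**Assumption 1.** The vector $f_t(x,u,\theta_t)$ has a density $p_t(\cdot\,|x,u)$. The functions $p_t$ and $h_t$ are infinitely differentiable in their continuous arguments. The initial state has a continuous density $\rho_0$.

The exact recursion is $J_T=h_T$ and
$$Q_t(x,u)=h_t(x,u)+\langle p_t(\cdot\,|x,u),J_{t+1}\rangle,\qquad J_t=\min_{u\in U}Q_t(\cdot,u).$$
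Let $\mu_t$ be an optimal policy and $\rho_t$ the density of $x_t$ under it. Each $\rho_t$ is continuous.

**Assumption 2.** One of the following holds.

(a) The set $U$ is finite. For all $t$ and $u\ne u'$, zero is a regular value of $Q_t(\cdot,u)-Q_t(\cdot,u')$. The states with three or more optimal decisions have zero $(n-1)$-dimensional measure.

(b) The set $U$ is a convex polytope with nonempty interior, and each $\nabla_u^2Q_t$ is positive definite on $X\times U$. For all $t$ and almost every $x$, strict complementarity holds: $-\nabla_uQ_t(x,\mu_t(x))$ lies in the relative interior of the normal cone of $U$ at $\mu_t(x)$.

For finite $U$, Sard's theorem and backward induction show that (a) holds after adding almost any array of constants $c_{t,u}$ to the stage costs.

Given approximation operators $A_1,\dots,A_{T-1}$, ADP sets $\hat J_T=h_T$ and
$$\hat Q_t(x,u)=h_t(x,u)+\mathrm E_{\theta_t}\hat J_{t+1}(f_t(x,u,\theta_t)),\qquad \tilde J_t=\min_u\hat Q_t(\cdot,u),\qquad \hat J_t=A_t\tilde J_t. \tag{1}$$
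The operator $A_t$ uses $\tilde J_t$ only at $L$ states. Throughout, the expectation and the minimum in (1) are exact.

On line, one applies a measurable minimizer $\hat\mu_t(x)$ of $\hat Q_t(x,\cdot)$. The *regret* $\mathcal R$ is the expected cost of this policy minus the optimal expected cost. The symbol $\mathbb E$ denotes expectation over the operators $A_t$ when they are random.

Put
$$e_t=\hat J_t-J_t,\qquad g_t(x,u)=\hat Q_t(x,u)-Q_t(x,u)=\langle p_t(\cdot\,|x,u),e_{t+1}\rangle .$$
The policy sees $e_t$ only through smooth test functions. We therefore use the weak norm
$$\|v\|_*=\sup\{|\langle\varphi,v\rangle|:\|\varphi\|_{C^{n+3}}\le1\},\qquad \|e\|=\max_t\|e_t\|_* .$$
Then $\|v\|_*\le\|v\|_{L^1}$ and $\|g_t\|_{C^2}\le C\|e_{t+1}\|_*$.

Define the nonnegative functions
$$a_t(x)=Q_t(x,\hat\mu_t(x))-J_t(x),\qquad b_t(x)=\hat Q_t(x,\mu_t(x))-\tilde J_t(x).$$
If $\hat\rho_t$ is the state density under $\hat\mu$, then
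$$\mathcal R=\sum_{t=0}^{T-1}\int\hat\rho_t\,a_t,\qquad \tilde J_t-J_t=g_t(\cdot,\mu_t(\cdot))-b_t. \tag{2}$$
The first identity follows by telescoping the Bellman equation, and the second from the definitions.

To leading order, the regret is a quadratic form in the errors. The form is built from sets $Z_t$, test functions $\varphi_{t,x}$ and finite measures $\nu_t$.

- In case (a), $Z_t$ consists of the states with $\rho_t(x)>0$ and exactly two optimal decisions $u,u'$. With $G=Q_t(\cdot,u)-Q_t(\cdot,u')$ and surface measure $dS$, set
$$\varphi_{t,x}=p_t(\cdot\,|x,u)-p_t(\cdot\,|x,u'),\qquad d\nu_t=\frac{\rho_t\,dS}{2|\nabla G|}.$$
- In case (b), $Z_t$ consists of the states with $\rho_t(x)>0$ and strict complementarity. Take derivatives in $u$ along the face of $U$ that contains $\mu_t(x)$ in its relative interior, and let $H$ be the Hessian of $Q_t(x,\cdot)$ at that point. Set
$$\varphi_{t,x}=H^{-1/2}\nabla_up_t(\cdot\,|x,\mu_t(x)),\qquad d\nu_t=\tfrac12\rho_t\,dx,$$
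with $\varphi_{t,x}=0$ if the face is a vertex.

In both cases let
$$\mathcal B(e)=\sum_{t=0}^{T-1}\int_{Z_t}|\langle\varphi_{t,x},e_{t+1}\rangle|^2\,\nu_t(dx).$$
We write $\mathcal B_F$ when the integrals are restricted to sets $F_t\subset Z_t$. Let $\mathcal V_t$ be the class of smooth functions that vanish wherever $\rho_t$ does.

**Lemma 1.** *Under Assumptions 1 and 2, the following hold.*

*(i) $\mathcal R+\sum_t\int b_t\le C\|e\|^2$.*

*(ii) If $F\subset\{\rho_t>0\}$ is compact, then $\int_Fb_t\le C_F\|e\|\sqrt{\mathcal R}$ for all small enough $\|e\|$.*

*(iii) If the sets $F_t\subset Z_t$ are compact, then $\mathcal R\ge(1-o(1))\mathcal B_F(e)$ as $\|e\|\to0$.*

*(iv) $\mathcal R=\mathcal B(e)+o(\|e\|^2)$ as $\|e\|\to0$.*

*(v) The class $\mathcal V_{t+1}$ contains $p_t(\cdot\,|x,\mu_t(x))$ for almost every $x$ with $\rho_t(x)>0$. It also contains the components of $\varphi_{t,x}$ for every $x\in Z_t$.*

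**Proof.** Let $D_t=|\hat\mu_t-\mu_t|$. For every measurable $F\subset X$,
$$a_t+b_t=g_t(\cdot,\mu_t)-g_t(\cdot,\hat\mu_t)\le C\|e\|D_t,\qquad \Big(\int_FD_t\Big)^2\le C\int_Fa_t. \tag{3}$$
In case (b), the second inequality follows from $a_t\ge cD_t^2$. In case (a), the states where two decisions differ in value by at most $s$ have measure at most $Cs$. Thus $a_t\ge\lambda/(2C)$ on at least half of any set of wrong decisions of measure $\lambda$, which gives the inequality.

By (3), $\int D_t\le C\|e\|$. The densities $\hat\rho_t$ are uniformly bounded, so (i) follows. Forward induction also gives $\|\hat\rho_t-\rho_t\|_\infty\le C\|e\|$. Hence $\hat\rho_t$ is bounded below on the set $F$ of (ii) when $\|e\|$ is small, and (ii) follows from (2) and (3).

We prove (iii) and (iv) first in case (b). By strict complementarity and the implicit function theorem, $Z_t$ is open. For the same reason, $\hat\mu_t(x)$ and $\mu_t(x)$ lie in the same face for all $x\in F_t$ once $\|e\|$ is small. Along this face,
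$$\hat\mu_t-\mu_t=-(H+O(\|e\|))^{-1}\nabla_ug_t(\cdot,\mu_t).$$
Consequently
$$a_t(x)=\tfrac12|\langle\varphi_{t,x},e_{t+1}\rangle|^2(1+O(\|e\|)),\qquad x\in F_t,$$
which proves (iii). Outside $F_t$ we have $a_t\le C\|e\|^2$. Since $\int_{X\setminus F_t}\rho_t$ can be made arbitrarily small, (iv) follows.

In case (a), let $x\in F_t$ have optimal decisions $u,u'$. Put $\gamma=g_t(\cdot,u)-g_t(\cdot,u')$, so that $\gamma(x)=\langle\varphi_{t,x},e_{t+1}\rangle$. For a small $s_0$, the points
$$x+s\,\nabla G(x)/|\nabla G(x)|,\qquad x\in F_t,\ |s|\le s_0,$$
parametrize a tube injectively, with Jacobian $1+O(s)$. When $\|e\|$ is small, only $u$ or $u'$ can be selected on the normal segment through $x$.

Along that segment, the derivative of $G+\gamma$ is $|\nabla G(x)|(1+O(|s|+\|e\|))$. The wrong decision is therefore taken exactly between $s=0$ and
$$s^*=-\frac{\gamma(x)}{|\nabla G(x)|}(1+O(\|e\|)).$$
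The integral of $a_t=|G|$ over this interval is $\gamma(x)^2(2|\nabla G(x)|)^{-1}(1+O(\|e\|))$. On the interval, $\hat\rho_t=\rho_t(x)(1+o(1))$. So the tubes contribute $(1+o(1))\mathcal B_F(e)$ to (2), which proves (iii).

Any other state where some $u'$ is selected instead of the optimal $u$ lies within $C\|e\|$ of the hypersurface $Q_t(\cdot,u)=Q_t(\cdot,u')$. Its normal projection lies outside $F_t$, and both decisions are $C\|e\|$-optimal at the projection. Such states contribute at most $C\|e\|^2\int(\rho_t+o(1))\,dS$, where the integral runs over the points of the hypersurface with these two properties. As $\|e\|\to0$, this set decreases to the points outside $F_t$ where both decisions are optimal. Triple ties are negligible, so the limiting integral can be made arbitrarily small by enlarging $F_t$. This proves (iv).

Finally, suppose $\rho_{t+1}(y)=\int\rho_t(x)p_t(y|x,\mu_t(x))\,dx=0$. Then $p_t(y|x,\mu_t(x))=0$ at every continuity point $x$ of $\mu_t$ with $\rho_t(x)>0$. This proves the first part of (v). For the second part in case (a), approach $x\in Z_t$ from both sides. In case (b), note that a nonnegative function that vanishes in the relative interior of a face has zero gradient along the face there. □

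The minimum over $u$ creates kinks in $J_t$. The next lemma shows that $J_t$ still behaves, on average, like a twice differentiable function. For $J=J_t$ and almost every $y$, put
$$\tau(y,z)=J(y+z)-J(y)-\nabla J(y)\cdot z,\qquad \omega(y,r)=\sup_{|z|\le r}|\tau(y,z)|.$$

**Lemma 2.** *Under Assumptions 1 and 2, $J$ is Lipschitz and its Laplacian $\Delta J$ is a finite signed measure. For every $r>0$,*
$$\omega(y,r)\le Cr,\qquad \int_X\omega(y,r)\,dy\le Cr^2.$$

**Proof.** The functions $Q_t(\cdot,u)$ have uniformly bounded gradients, and Hessians at most $\beta I$ for some $\beta$. Thus $J$ is Lipschitz and $\beta|y|^2/2-J(y)$ is convex. It follows that $n\beta-\Delta J$ is a nonnegative measure on $X$, of mass $n\beta$.

The function $v_y(z)=\beta|z|^2/2-\tau(y,z)$ is convex and nonnegative. For $|z|\le r$, its value at $z$ is at most its mean over the ball $B(z,r)$. This is at most $2^n$ times its mean over $B(0,2r)$. By periodicity, $\int_X\tau(y,z)\,dy=0$ for every $z$. Hence $\int_X\sup_{|z|\le r}v_y(z)\,dy\le2^{n+1}\beta r^2$, which gives the last bound. □

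## 3. Local models and sampling schemes

### 3.1. Averagers and Nadaraya–Watson models

Let $\Sigma\subset X$ be a sample of $L$ points, and let $\Sigma^\#=\Sigma+\mathbb Z^n$ be its periodic extension. An *averager* is an operator
$$Av(y)=\sum_{x\in\Sigma^\#}w_x(y)v(x),\qquad w_x\ge0,\qquad\sum_xw_x=1.$$
Its weights do not depend on $v$, and satisfy $w_{x+j}(y+j)=w_x(y)$ for $j\in\mathbb Z^n$. Examples are smoothers with a nonnegative kernel, state aggregation, and simplicial or multilinear interpolation.

The *Gaussian NW model* with bandwidth $\alpha>0$ has $w_x(y)$ proportional to $\exp(-|y-x|^2/2\alpha^2)$. We denote by $A^{(k)}v(y)$ the value of $v$ at the $k$th nearest point of $\Sigma^\#$ to $y$, and by $d_k(y)$ the distance to that point. The *nearest neighbor model* $A^{(1)}$ is the NW model with $\alpha=0$.

For averagers,
$$e_t=(A_tJ_t-J_t)+A_t(\tilde J_t-J_t),\qquad \|A_t(\tilde J_t-J_t)\|_\infty\le\|g_t\|_\infty. \tag{4}$$
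Since $g_{T-1}=0$, backward induction gives
$$\|e\|\le C\sum_{t=1}^{T-1}\|A_tJ_t-J_t\|_*. \tag{5}$$

### 3.2. Low-discrepancy and random samples

The *dispersion* of $\Sigma$ is $\delta=\sup_yd_1(y)$. The first $L$ points of a Halton sequence, or of a $(d,n)$-sequence such as those of Sobol' and Niederreiter, satisfy $\delta=O(L^{-1/n})$ [21, Ch. 6]. Every cube of side $L^{-1/n}$ contains $O(1)$ of these points, because it is covered by $O(1)$ elementary intervals of volume $O(1/L)$.

A fixed sample may happen to suit one particular problem. To compare sampling methods problem by problem, we remove this effect by placing them at random.

**Definition 1.** A random averager is *invariant* if its law is unchanged when the sample and the weights are moved together by a translation of $X$, or by a permutation of the coordinates with changes of sign.

Nearest neighbor and NW models on i.i.d. uniform points are invariant. Any other averager becomes invariant after a uniformly distributed motion of this kind. For low-discrepancy points, this is the usual random shift [22] combined with a random relabeling and reflection of the axes.

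Draw $y$ uniformly in $X$, and then draw $x$ with probabilities $w_x(y)$. Let $\kappa$ be the law of $x-y$, averaged over the randomness of $A$. Put
$$M_s=\int|z|^s\kappa(dz),\qquad \varepsilon=\frac{M_2}{2n}.$$

**Definition 2.** A sequence of random averagers indexed by $L$ is *local* if $M_3<\infty$ and $M_3/M_2\to0$.

This holds, for instance, if the weights vanish beyond a distance that tends to zero. It implies $M_2\to0$, because $M_2^{3/2}\le M_3$.

If $A$ is invariant, $\kappa$ is symmetric and has covariance $2\varepsilon I$. Averaging over translations and applying Taylor's formula give
$$\mathbb E\,Av=\kappa*v,\qquad \|\kappa*\varphi-\varphi-\varepsilon\Delta\varphi\|_\infty\le CM_3\|\varphi\|_{C^3}. \tag{6}$$

Let $V_n$ be the volume of the unit ball. For any sample, the set $\{d_1\le r\}$ has measure at most $LV_nr^n$. Every averager therefore satisfies the sphere bound [16]
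$$M_2\ge\mathbb E\int d_1^2\ge\int_0^\infty2r(1-LV_nr^n)_+\,dr=\frac n{n+2}(LV_n)^{-2/n}. \tag{7}$$

For i.i.d. uniform points and $r\le1/2$, the event $d_k(y)>r$ says that a binomial variable with parameters $L$ and $V_nr^n$ is less than $k$. Thus, for fixed $k$, the variable $V_nd_k(y)^n$ agrees with a Beta$(k,L+1-k)$ variable outside an event of exponentially small probability. It follows that
$$\mathbb E\,d_k(y)^s=V_n^{-s/n}\frac{\Gamma(k+s/n)}{\Gamma(k)}\frac{\Gamma(L+1)}{\Gamma(L+1+s/n)}+O(\exp(-cL)). \tag{8}$$
Given any value of $d_k(y)$ below $1/2$, the direction of the $k$th neighbor is uniform. By (8), the nearest neighbor model on i.i.d. points is local, with
$$M_2\sim\Gamma(1+2/n)(LV_n)^{-2/n}. \tag{9}$$

## 4. Local models and state sampling for approximate dynamic programming

### 4.1. Fourth-order regret on arbitrary samples

The pointwise error of a nearest neighbor model is of first order. After integration against a transition density, the first-order term is reduced to second order, whatever the sample.

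Suppose that the weights satisfy
$$y-\sum_xw_x(y)\,x=\nabla\Phi(y)\quad\text{a.e.} \tag{10}$$
for a periodic Lipschitz function $\Phi$. Direct differentiation shows that (10) holds for $A^{(k)}$ with $\Phi=d_k^2/2$. It holds for the Gaussian NW model with
$$\Phi(y)=-\alpha^2\log\sum_{x\in\Sigma^\#}\exp(-|y-x|^2/2\alpha^2).$$

For $J=J_t$ and $\varphi\in C^1$, Lemma 2 shows that $\sigma_\varphi=\operatorname{div}(\varphi\nabla J)$ is a measure of total variation at most $C\|\varphi\|_{C^1}$. Expanding $J(x)$ around $y$ and integrating by parts, we obtain
$$\langle\varphi,AJ-J\rangle=\int\Phi\,d\sigma_\varphi+\int\varphi(y)\sum_xw_x(y)\,\tau(y,x-y)\,dy. \tag{11}$$
The integration by parts is justified by mollifying $\Phi$.

For a sample and a bandwidth, define
$$N=\sup_y\sum_{x\in\Sigma^\#}\exp(-|y-x|^2/4\alpha^2),\qquad \ell^2=\delta^2+\alpha^2\log(3+N),$$
with $\ell=\delta$ when $\alpha=0$. Note that $N\le CL$ for $\alpha\le1$.

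**Theorem 1.** *Let Assumptions 1 and 2 hold. Use Gaussian NW models with arbitrary samples and bandwidths, and let $\bar\ell$ be the largest value of $\ell$ over the stages. Then*
$$\max_t\|\hat Q_t-Q_t\|_\infty\le C\bar\ell^{\,2},\qquad \mathcal R\le C\bar\ell^{\,4},$$
*where $C$ depends only on the problem. In particular, Halton sequences and $(d,n)$-sequences give $\mathcal R=O(L^{-4/n})$, uniformly over all bandwidths in $[0,L^{-1/n}]$.*

**Proof.** Fix a stage, and suppose first that $\alpha>0$. The sum in the definition of $\Phi$ lies between $\exp(-\delta^2/2\alpha^2)$ and $N$. Hence $|\Phi|\le\ell^2$.

Since $\alpha\le\ell$, the total weight of the points farther than $r\ge2\ell$ from $y$ is at most
$$N\exp\Big(\frac{2\delta^2-r^2}{4\alpha^2}\Big)\le\exp\Big(\frac{4\ell^2-r^2}{4\alpha^2}\Big)\le\exp\Big(1-\frac{r^2}{4\ell^2}\Big). \tag{12}$$
Dividing the points into shells of width $2\ell$ gives
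$$\sum_xw_x(y)|\tau(y,x-y)|\le\sum_{j\ge0}\exp(1-j^2)\,\omega(y,2(j+1)\ell).$$
By Lemma 2, the right side has integral at most $C\ell^2$. Thus (11) yields
$$|\langle\varphi,AJ-J\rangle|\le C\ell^2\|\varphi\|_{C^1}.$$
For $\alpha=0$, the same bound follows from $\Phi\le\delta^2/2$ and $|\tau|\le\omega(y,\delta)$. The two estimates now follow from (5) and Lemma 1(i).

For the stated sequences and $\alpha\le L^{-1/n}$, the two properties recalled in Section 3.2 give $\delta=O(L^{-1/n})$ and $N=O(1)$. □

Theorem 1 also holds on the cube $[0,1]^n$ with Euclidean distances, which is the setting of [4]. Extend the functions $Q_t(\cdot,u)$ with period 2 and bounded $C^2$ norms, so that Lemma 2 applies. Identity (11) acquires a boundary term of size at most $C\|\varphi\|_\infty\|\Phi\|_\infty$, and the proof of Lemma 1(i) does not use periodicity.

Estimate (12) also shows that NW models are local when $\ell\le L^{-c}$. Indeed, $M_3\le\sqrt\ell\,M_2+C\exp(-1/8\ell)$, and the last term is negligible by (7). This covers polynomially decreasing bandwidths on the above sequences. It covers them on i.i.d. points as well, since there $\delta>L^{-1/(2n)}$ has probability smaller than any power of $1/L$.

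### 4.2. The exact regret of random sampling

By (6), an invariant averager acts in the mean like an additional isotropic disturbance. The first-order effect of such a disturbance is described by the signed measures
$$\Psi_T=0,\qquad \Psi_t=\Delta J_t+\psi_t(\cdot,\mu_t(\cdot)),\qquad \psi_t(x,u)=\langle p_t(\cdot\,|x,u),\Psi_{t+1}\rangle .$$
Define the constant
$$K=\frac{\mathcal B(\Psi)}{4n^2},$$
which depends only on the problem. It is positive unless $\langle\varphi_{t,x},\Psi_{t+1}\rangle$ vanishes for every $t$ and $\nu_t$-almost every $x$.

For an example with $K>0$, take $T=2$, $U=\{-1,1\}$, $\rho_0=p_1=1$, $h_2=0$, and
$$h_0(x,u)=u\cos2\pi x_1,\qquad p_0(y|x,u)=1+\tfrac u2\cos2\pi y_1,\qquad h_1(y,u)=\cos2\pi y_1+1+u. \tag{13}$$
Here $x_1$ and $y_1$ denote first coordinates. Then $Z_0$ is nonempty and $|\langle\varphi_{0,x},\Psi_1\rangle|=2\pi^2$.

We first bound the fluctuations around the mean.

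**Lemma 3.** *Let Assumptions 1 and 2 hold, let the sample be i.i.d. uniform, and fix $k$. Let $\kappa_k$ be the displacement law of $A^{(k)}$. For $J=J_t$ and every bounded measurable $v$,*
$$\mathbb E\|A^{(k)}J-\kappa_k*J\|_*^2\le CL^{-1-3/n},\qquad \mathbb E\|A^{(k)}v-\kappa_k*v\|_*^2\le CL^{-1}\|v\|_\infty^2.$$

**Proof.** Let $L\ge2$. Fix $\varphi$, and let $W$ be the change in $\langle\varphi,A^{(k)}J\rangle$ when a uniform point $x$ is added to $L-1$ others. By the Efron–Stein inequality [23, Ch. 3], the variance of $\langle\varphi,A^{(k)}J\rangle$ is at most $L\,\mathbb E|W|^2$.

Following Stone [24], cover $\mathbb R^n$ by finitely many cones with apex $x$, fixed directions, nonempty interiors and angular diameter less than $\pi/3$. Let $R$ be the least radius within which each cone contains $k$ points of the periodic extension of the other sample points.

The variable $R$ is bounded and, by translation invariance, independent of $x$. For $r\le1/2$, a binomial estimate gives $\mathbb P(R>r)\le C\exp(-cLr^n)$. Hence $\mathbb ER^s\le C_sL^{-s/n}$.

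If $|y-x|>R$, then $k$ points in the cone of $y$ are closer to $y$ than $x$ is. So the insertion changes the model only on the closed ball $B=B(x,R)$ and its periodic copies. On $B$, we have $d_k\le2R$ before and after the insertion. The Lipschitz property of $J$ and identity (11) give two bounds:
$$|W|\le C\|\varphi\|_\infty R^{n+1},\qquad |W|\le2R^2|\sigma_\varphi|(B)+2\|\varphi\|_\infty\int_B\omega(y,2R)\,dy.$$
For fixed $R$, the mean over $x$ of the second bound is at most $C\|\varphi\|_{C^1}R^{n+2}$, by Fubini's theorem and Lemma 2. Multiplying the two bounds gives
$$L\,\mathbb E|W|^2\le CL\|\varphi\|_{C^1}^2\,\mathbb ER^{2n+3}\le C\|\varphi\|_{C^1}^2L^{-1-3/n}.$$
For bounded $v$, use instead $|W|\le C\|\varphi\|_\infty\|v\|_\infty R^n$.

Finally, $\|\cdot\|_*$ is bounded by the sum of the absolute Fourier coefficients with weights $C(1+|\xi|)^{-n-3}$. Apply the variance bounds to $\varphi(y)=\exp(2\pi\mathrm i\,\xi\cdot y)$ and sum over $\xi\in\mathbb Z^n$ by Minkowski's inequality. □

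**Theorem 2.** *Let Assumptions 1 and 2 hold. At every stage use the nearest neighbor model on $L$ i.i.d. uniform points. The samples of different stages may be equal or independent. Then*
$$\lim_{L\to\infty}(LV_n)^{4/n}\,\mathbb E\mathcal R=K\,\Gamma(1+2/n)^2.$$

**Proof.** We show by backward induction that
$$\mathbb E\|e_t/\varepsilon-\Psi_t\|_*^2\to0. \tag{14}$$
This is trivial for $t=T$. For $t<T$, we treat the two terms of (4) separately.

By (9), $\varepsilon$ has order $L^{-2/n}$. Since $n\ge2$, we have $L^{-1-3/n}=o(\varepsilon^2)$. Lemma 3 and (6) then show that $(A_tJ_t-J_t)/\varepsilon\to\Delta J_t$ in mean square in the norm $\|\cdot\|_*$.

For the second term, introduce the deterministic function
$$v_\varepsilon=\varepsilon^{-1}\Big[\min_u(Q_t+\varepsilon\psi_t)(\cdot,u)-J_t\Big].$$
It satisfies
$$\|(\tilde J_t-J_t)/\varepsilon-v_\varepsilon\|_\infty\le C\|e_{t+1}/\varepsilon-\Psi_{t+1}\|_*,$$
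and the right side tends to zero in mean square by induction.

The functions $v_\varepsilon$ are uniformly bounded. Almost every $y$ has a unique optimal decision, and for such $y$ we have $v_\varepsilon(y')\to\psi_t(y,\mu_t(y))$ as $\varepsilon\to0$ and $y'\to y$. The nearest neighbor of $y$ tends to $y$ in probability. Dominated convergence therefore gives
$$\mathbb E\int|A_tv_\varepsilon(y)-\psi_t(y,\mu_t(y))|^2dy\to0,$$
which completes the proof of (14).

By (14) and Lemma 1(iv), $\mathcal R/\varepsilon^2\to\mathcal B(\Psi)$ in probability. By (14) and Lemma 1(i), these variables are uniformly integrable. Hence $\mathbb E\mathcal R/M_2^2\to K$, and (9) gives the result. □

### 4.3. A lower bound for all samples and all local averagers

A general averager need not satisfy (10). Its weak error can be of order $\sqrt\varepsilon$, and the square of this error is as large as the effect that we want to isolate. The proof below shows that the nonlinear term of the recursion is nevertheless negligible whenever the regret is small.

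**Theorem 3.** *Let Assumptions 1 and 2 hold. Take any local sequence of invariant averagers on $L$ points, and use independent copies at the different stages. Then*
$$\liminf_{L\to\infty}\frac{\mathbb E\mathcal R}{M_2^2}\ge K,\qquad\text{and hence}\qquad \liminf_{L\to\infty}(LV_n)^{4/n}\,\mathbb E\mathcal R\ge K\Big(\frac n{n+2}\Big)^2.$$

**Proof.** The second inequality follows from the first and (7). For the first, we may assume that the lower limit is finite and pass to a subsequence attaining it. Then $\mathbb E\mathcal R=O(\varepsilon^2)$.

Since $J_t$ is Lipschitz,
$$\|A_tJ_t-J_t\|_*\le C\int\sum_xw_x(y)|x-y|\,dy.$$
By (5) and Jensen's inequality, $\mathbb E\|e\|^s\le CM_s$ for $s=2,3$. Locality now gives, for each fixed $\eta>0$,
$$\mathbb E\|e\|^2\le C\varepsilon,\qquad \mathbb E\big[(\|e\|+\|e\|^2)\mathbf 1_{\{\|e\|>\eta\}}\big]=o(\varepsilon). \tag{15}$$
In particular, $\mathbb E\int b_t\le C\varepsilon$ by Lemma 1(i).

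*Step 1: the nonlinear term.* We claim that
$$\mathbb E\int|\varphi|\,b_t=o(\varepsilon)\qquad\text{for }\varphi\in\mathcal V_t. \tag{16}$$
For $\zeta>0$, the set $F=\{|\varphi|\ge\zeta\}$ is a compact subset of $\{\rho_t>0\}$. Its complement contributes at most $C\zeta\varepsilon$. On $F$, use Lemma 1(ii) when $\|e\|\le\eta$, with $\eta$ small, and Lemma 1(i) otherwise. With (15), this gives
$$\mathbb E\int_Fb_t\le C_F\big(\mathbb E\|e\|^2\,\mathbb E\mathcal R\big)^{1/2}+o(\varepsilon)=O(\varepsilon^{3/2})+o(\varepsilon).$$
Since $\zeta$ is arbitrary, (16) follows.

*Step 2: the mean error.* Let $\bar e_t=\mathbb Ee_t/\varepsilon$. We claim that $\|\bar e_t\|_*$ is bounded and that
$$\langle\varphi,\bar e_t\rangle\to\langle\varphi,\Psi_t\rangle\qquad\text{for }\varphi\in\mathcal V_t. \tag{17}$$
Both statements hold for $t=T$. Assume them for $t+1$.

The operator $A_t$ is independent of $\tilde J_t$. By (2), (6) and the symmetry of $\kappa$, every $\varphi\in C^{n+3}$ satisfies
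$$\langle\varphi,\bar e_t\rangle=\frac{\langle\kappa*\varphi-\varphi,J_t\rangle}{\varepsilon}+\int(\kappa*\varphi)(y)\Big[\langle p_t(\cdot\,|y,\mu_t(y)),\bar e_{t+1}\rangle-\frac{\mathbb Eb_t(y)}\varepsilon\Big]dy.$$
The first term is at most $C\|\varphi\|_{C^3}$ in absolute value, and it tends to $\langle\varphi,\Delta J_t\rangle$. The bracket is bounded in $L^1$. This proves that $\|\bar e_t\|_*$ is bounded. It also lets us replace $\kappa*\varphi$ by $\varphi$ in the integral, with error $o(1)$.

Now take $\varphi\in\mathcal V_t$. The term containing $b_t$ tends to zero by (16). The other term in the bracket is uniformly bounded. By Lemma 1(v) and induction, it tends to $\psi_t(y,\mu_t(y))$ for almost every $y$ with $\varphi(y)\ne0$. Dominated convergence proves (17).

*Step 3: the regret.* Fix compact sets $F_t\subset Z_t$ and $\zeta\in(0,1)$. For small enough $\eta$, Lemma 1(iii) and Jensen's inequality give
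$$\mathbb E\mathcal R\ge(1-\zeta)\sum_t\int_{F_t}\Big|\mathbb E\big[\langle\varphi_{t,x},e_{t+1}\rangle\mathbf 1_{\{\|e\|\le\eta\}}\big]\Big|^2\nu_t(dx).$$
By (15), removing the indicator changes the inner expectation by $o(\varepsilon)$. By Lemma 1(v) and (17), that expectation divided by $\varepsilon$ tends to $\langle\varphi_{t,x},\Psi_{t+1}\rangle$. Fatou's lemma yields
$$\liminf\mathbb E\mathcal R/\varepsilon^2\ge(1-\zeta)\mathcal B_F(\Psi).$$
Let $\zeta\to0$ and let the sets $F_t$ exhaust $Z_t$. □

Theorems 2 and 3 contain the same constant $K$, and $\Gamma(1+2/n)(n+2)/n=\Gamma(2+2/n)$. The problem therefore drops out of the comparison.

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $K>0$, and fix*
$$\chi>\chi_n:=\Gamma(2+2/n)^{n/2}.$$
*Take any scheme covered by Theorem 3. For all large $L$, the nearest neighbor model on $\lceil\chi L\rceil$ i.i.d. uniform points has smaller expected regret than that scheme has with $L$ points.*

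The first inequality of Theorem 3 also bears on bandwidth selection. On a given sample, the nearest neighbor weights minimize $M_2$. Hence, on i.i.d. points and for $K>0$, no kernel and no bandwidth covered by Theorem 3 has asymptotically smaller expected regret than bandwidth zero.

### 4.4. Exploiting random sampling with signed weights

The order $L^{-4/n}$ is caused by the covariance that nonnegative weights add to the disturbance. On i.i.d. points, the moments of the added disturbance are known from (8), and signed weights can cancel them.

Let $q=\lceil(n+3)/4\rceil$. Define $c_1,\dots,c_q$ by the identity of polynomials in $a$
$$\sum_{k=1}^qc_k\binom{a+k-1}{k-1}=\prod_{i=1}^{q-1}\Big(1-\frac{na}{2i}\Big). \tag{18}$$
The binomials have degrees $0,\dots,q-1$, so the solution exists and is unique. Setting $a=0$ gives $\sum_kc_k=1$. The model
$$A^\star=\sum_{k=1}^qc_kA^{(k)}$$
has no parameter to tune, and its weights do not involve the transition density.

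**Theorem 4.**

*(i) Let Assumptions 1 and 2 hold. Use $A^\star$ on $L$ i.i.d. uniform points, drawn independently at each stage. Then $\mathbb E\mathcal R\le CL^{-1-3/n}$.*

*(ii) There is a family of two-stage, two-decision problems satisfying Assumptions 1 and 2, on which (i) holds with a single constant, with the following property. Let $Av=\sum_{j=1}^Lv(x_j)w_j$ be any deterministic or random linear model with $\|Av\|_\infty\le\Lambda\|v\|_\infty$. Then some problem in the family has*
$$\mathbb E\mathcal R\ge c(1+\Lambda)^{-2}L^{-1-3/n},$$
*where $c>0$ depends only on $n$.*

**Proof.** (i) Put $\kappa^\star=\sum_kc_k\kappa_k$. We have
$$\frac{\Gamma(k+a)}{\Gamma(k)}=\Gamma(1+a)\binom{a+k-1}{k-1}.$$
So (8) and (18) show that $\int|z|^{2i}d\kappa^\star$ is exponentially small for $1\le i<q$. Each $\kappa_k$ is rotation invariant up to an exponentially small mass. Hence all moments of $\kappa^\star$ of orders $1,\dots,2q-1$ are exponentially small. Taylor's formula gives
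$$\|\kappa^\star*\varphi-\varphi\|_\infty\le CL^{-2q/n}\|\varphi\|_{C^{2q}}\le CL^{-(n+3)/(2n)}\|\varphi\|_{C^{n+3}}.$$
Together with Lemma 3, this yields
$$\mathbb E\|A^\star J_t-J_t\|_*^2\le CL^{-1-3/n},\qquad \mathbb E\|A^\star v-v\|_*^2\le CL^{-1}\|v\|_\infty^2.$$

Apply the second bound conditionally to $v=\tilde J_t-J_t$. This function is independent of the sample at stage $t$, and $\|v\|_\infty\le\|g_t\|_\infty$. Write
$$e_t=(A^\star J_t-J_t)+(A^\star v-v)+v,\qquad s_t=(\mathbb E\|g_t\|_\infty^2)^{1/2}.$$
Then $s_{T-1}=0$ and
$$s_{t-1}\le CL^{-(n+3)/(2n)}+(1+CL^{-1/2})s_t. \tag{19}$$
The right side also bounds $(\mathbb E\|e_t\|_*^2)^{1/2}$. Thus $\mathbb E\|e\|^2\le CL^{-1-3/n}$, and Lemma 1(i) proves (i).

(ii) We average over balls, as is customary in the theory of irregularities of distribution [25]. Let $\Theta$ be a smooth periodic function equal to $|y|^2$ for $|y|\le1/3$, and at least $1/9$ on the rest of $X$. For $s\in X$, $r\in[1/8,1/4]$ and $\vartheta\in\{0,\pi/2\}$, modify (13) by setting
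$$p_0(y|x,u)=1+\tfrac u2\cos(2\pi y_1+\vartheta),\qquad h_1(y,1)=0,\qquad h_1(y,-1)=\Theta(y-s)-r^2.$$
Then $J_1$ is the periodization of $-(r^2-|y-s|^2)_+$. Moreover,
$$Q_0(x,1)-Q_0(x,-1)=2\cos2\pi x_1+\beta,\qquad|\beta|\le1/16.$$
The bounds on derivatives and the constants in (3) are uniform over the family. So is the constant in (i).

ADP replaces $\beta$ by $\beta+\gamma$, where $\gamma=\langle\cos(2\pi y_1+\vartheta),AJ_1-J_1\rangle$. Since $|\gamma|\le1+\Lambda$,
$$\mathcal R\ge c\min(\gamma^2,1)\ge c(1+\Lambda)^{-2}\gamma^2. \tag{20}$$
Fix a realization of $A$, and define the complex measure $\sigma$ by
$$\int v\,d\sigma=\int\exp(2\pi\mathrm iy_1)(Av-v)(y)\,dy.$$
The sum of $\gamma^2$ over the two values of $\vartheta$ is $|\int J_1\,d\sigma|^2$.

For $\xi\ne0$, the Fourier coefficient of $J_1$ has modulus
$$\pi^{-1}(r/|\xi|)^{n/2+1}\,|\mathcal J_{n/2+1}(2\pi r|\xi|)|,$$
where $\mathcal J_\lambda$ is the Bessel function. As $z\to\infty$,
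$$\mathcal J_\lambda(z)=\sqrt{2/(\pi z)}\,\cos(z-\lambda\pi/2-\pi/4)+O(z^{-3/2}).$$
So the mean over $r$ of the squared coefficient is at least $c(1+|\xi|)^{-n-3}$ for large $|\xi|$. It is positive for each of the finitely many remaining $\xi$. By Parseval's identity in $s$, the mean of $\gamma^2$ over the family is at least $c\|\sigma\|^2_{H^{-(n+3)/2}}$.

Divide $X$ into equal cubes, between $2L$ and $CL$ in number. In each cube whose interior contains no sample point, place a rescaled copy of a fixed smooth nonnegative bump. Let $v$ be the sum of these bumps, multiplied by $\exp(-2\pi\mathrm iy_1)$. Then $Av=0$, so $|\int v\,d\sigma|\ge c$.

We have $\|v\|_{H^k}\le C_kL^{k/n}$ for integers $k\ge0$, and hence for $k=(n+3)/2$ by interpolation. By duality,
$$\|\sigma\|^2_{H^{-(n+3)/2}}\ge cL^{-1-3/n}.$$
Averaging (20) over the family and over $A$ proves (ii). □

The model $A^\star$ is not an averager. Still, by (19), it amplifies errors only by a factor $1+O(L^{-1/2})$ per stage.

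## 5. Numerical values

Table 1 evaluates the constants of Section 4 for problems with $K>0$. The second row bounds the asymptotic factor by which a scheme covered by Theorem 3 can reduce the number of points. The third row bounds from below its asymptotic regret, relative to nearest neighbors on the same number of i.i.d. points.

**Table 1.** Limits on the gain over random sampling, rounded.

| $n$ | 2 | 3 | 5 | 10 | 15 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\chi_n$ | 2 | 1.85 | 1.72 | 1.62 | 1.59 | 1.53 |
| $\Gamma(2+2/n)^{-2}$ | 0.25 | 0.44 | 0.65 | 0.82 | 0.88 | 1 |

The function $\log\Gamma(2+a)$ is convex and vanishes at $a=0$. Hence $\chi_n$ decreases from $\chi_2=2$ to $\exp(1-\gamma_{\mathrm E})$, where $\gamma_{\mathrm E}$ is Euler's constant. In dimension 15, optimizing both the sample and the local averager can thus remove at most 12% of the asymptotic regret.

For $2\le n\le5$, the signed model of Theorem 4 is
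$$A^\star=(1+n/2)A^{(1)}-(n/2)A^{(2)}.$$
For $n=15$ it uses five neighbors, and it improves the order of the regret from $L^{-4/15}$ to $L^{-6/5}$.

## 6. Conclusions and further developments

We have studied the closed-loop regret of ADP with local approximators, for smooth nondegenerate problems on the torus. The disturbance reduces the error of Gaussian NW models to second order on any sample. What remains is, in the mean, a small additional diffusion. No randomly placed local averager can avoid this diffusion, and i.i.d. points come within a factor two, in sample size, of making it as small as possible. Cancelling it with signed weights changes the order of convergence, and i.i.d. points are then optimal in order among uniformly bounded linear models.

The comparisons are asymptotic in $L$ for fixed $n$, and the constants $C$ may grow quickly with $n$. They do not contradict the gains observed in [4] with a few thousand points in 15 dimensions. They also count sampled states only, and leave out the cost of computing the expectations in (1).

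Theorem 3 does not cover samples or weights adapted to the computed values, which includes cross-validated bandwidths. None of the results applies to disturbances that have no density in some state directions. These are the cases in which a careful choice of the sample may still give a large asymptotic gain.

## References

[1] Powell W. Approximate dynamic programming: solving the curses of dimensionality. 2nd edition. Wiley; 2011.

[2] Gordon G. Stable function approximation in dynamic programming. In: Proceedings of the 12th international conference on machine learning; 1995. p. 261–8.

[3] Ormoneit D, Sen S. Kernel-based reinforcement learning. Machine Learning 2002;49:161–78.

[4] Cervellera C, Gaggero M, Macciò D. Low-discrepancy sampling for approximate dynamic programming with local approximators. Computers & Operations Research 2014;43:108–15.

[5] Rust J. A comparison of policy iteration methods for solving continuous-state, infinite-horizon Markovian decision problems using random, quasi-random, and deterministic discretizations. Working paper, Yale University; 1997.

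[6] Chow CS, Tsitsiklis J. An optimal one-way multigrid algorithm for discrete-time stochastic control. IEEE Transactions on Automatic Control 1991;36:898–914.

[7] Saldi N, Yüksel S, Linder T. On the asymptotic optimality of finite approximations to Markov decision processes with Borel spaces. Mathematics of Operations Research 2017;42:945–78.

[8] Shah D, Xie Q. Q-learning with nearest neighbors. arXiv:1802.03900; 2018.

[9] Pagès G. A space quantization method for numerical integration. Journal of Computational and Applied Mathematics 1998;89:1–38.

[10] Abadie A, Imbens G. Large sample properties of matching estimators for average treatment effects. Econometrica 2006;74:235–67.

[11] Farahmand A. Action-gap phenomenon in reinforcement learning. In: Advances in neural information processing systems 24; 2011.

[12] Wang S, Blanchet J, Glynn P. Fast convergence of policy regret in learning stochastic optimal control. arXiv:2605.26361; 2026.

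[13] Rust J. Using randomization to break the curse of dimensionality. Econometrica 1997;65:487–516.

[14] Bray R. A comment on "Using randomization to break the curse of dimensionality". Econometrica 2022;90:1915–29.

[15] Fukunaga K, Hostetler L. The estimation of the gradient of a density function, with applications in pattern recognition. IEEE Transactions on Information Theory 1975;21:32–40.

[16] Zador P. Asymptotic quantization error of continuous signals and the quantization dimension. IEEE Transactions on Information Theory 1982;28:139–49.

[17] Zamir R, Feder M. On lattice quantization noise. IEEE Transactions on Information Theory 1996;42:1152–9.

[18] Samworth R. Optimal weighted nearest neighbour classifiers. Annals of Statistics 2012;40:2733–63.

[19] Berrett T, Samworth R, Yuan M. Efficient multivariate entropy estimation via k-nearest neighbour distances. Annals of Statistics 2019;47:288–318.

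[20] Leluc R, Portier F, Segers J, Zhuman A. Speeding up Monte Carlo integration: control neighbors for optimal convergence. Bernoulli 2025;31.

[21] Niederreiter H. Random number generation and quasi-Monte Carlo methods. Philadelphia: SIAM; 1992.

[22] Cranley R, Patterson T. Randomization of number theoretic methods for multiple integration. SIAM Journal on Numerical Analysis 1976;13:904–14.

[23] Boucheron S, Lugosi G, Massart P. Concentration inequalities. Oxford University Press; 2013.

[24] Stone C. Consistent nonparametric regression. Annals of Statistics 1977;5:595–620.

[25] Beck J, Chen W. Irregularities of distribution. Cambridge University Press; 1987.
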